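# FULL STABILITY, REGULARIZATION, AND QUASICONFORMAL GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions can be added to the objective of every parametric optimization problem in $\mathbb R^n$, $n\ge2$, without destroying Lipschitzian full stability of a given local minimizer. We determine all such lower semicontinuous functions. A finite convex function $h$ has this property exactly when $h$ is $\mathcal C^1$ and $I+\nabla h$ is quasiconformal near the minimizer. Lipschitz continuity of $\nabla h$ is not necessary, and Hölder continuity of any order below one is not sufficient. For a strongly convex cost whose gradient is quasiconformal with local dilatation $K$, the exact worst-case Lipschitz bound under translations of convex constraints is $(K+1)/(2\sqrt K)$. We apply these results to nondegenerate conic programs and describe the finite convex semialgebraic members of the class explicitly. We also characterize the Lipschitzian fully stable problems that remain so after adding any convex $\mathcal C^1$ function, and prove that one modulus pair then serves all such functions.

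**Key words:** full stability; regularization; second-order subdifferentials; conic programming; quasiconformal mappings; monotone mappings

**MSC subject classification:** Primary: 90C31, 49J53; secondary: 30C65, 47H05, 49J52

## 1 Introduction

*Full stability* of a local minimizer, due to Levy, Poliquin and Rockafellar [8], requires Lipschitzian dependence on two parameters. One is a linear tilt of the objective, as in [14], and the other is a basic parameter $p$ that may enter the problem in any way. A weaker *Hölderian* version, with exponent $\frac12$ in $p$, appeared in [9]. Mordukhovich, Nghia and Rockafellar [11] characterized both properties for prox-regular objectives. The Hölderian one amounts to uniform second-order growth, and the Lipschitzian one needs in addition a coderivative condition, recalled below as (2.3). They also showed that this extra condition holds for reducible nondegenerate conic programs with $\mathcal C^2$ data.

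The two conditions react differently to regularization. Second-order growth survives the addition of any convex $\mathcal C^1$ function $h(x)$. Condition (2.3) may not, although $h$ is independent of $p$. This can happen even when the original problem is the projection onto a moving disk (Example 3.4). We therefore ask: *which functions preserve Lipschitzian full stability of every problem to which they are added?*

The results on sums that we know rely on a term with Lipschitzian gradient or on a composite structure with smooth data. See [10] for variational systems, [4, 13] for smooth terms with convex regularizers, and [12] for composite problems. Benko and Rockafellar [1] illustrate that strong convexity alone does not give Lipschitzian full stability. A related topic, without tilts, is the Lipschitz continuity of best approximation in non-Euclidean norms [5].

We answer the question for all lower semicontinuous $h$ when $n\ge2$. The deciding quantity is the *ratio of the extreme curvatures at the same point*, while the curvatures themselves may be unbounded. For finite convex $h$, the exact condition is that $h$ be $\mathcal C^1$ and $I+\nabla h$ be *quasiconformal* near the minimizer. For instance, $\|x\|^{3/2}$ preserves Lipschitzian full stability at the origin and $\sum_i|x_i|^{3/2}$ does not, although their second-order subdifferentials at the origin coincide.

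Convex functions with quasiconformal gradients were studied by Kovalev and Maldonado [7] and by Kovalev [6]. The link between quasiconformality and the angle condition called $\delta$-monotonicity is theirs, and Lemma 2.3 is a version of it. To our knowledge, the connection with stability of minimizers has not been made before.

Section 2 collects the tools. Section 3 treats strongly convex costs under moving convex constraints and computes the exact modulus. Section 4 proves the classification. Section 5 reverses the question and characterizes the problems that tolerate every convex $\mathcal C^1$ regularizer. Section 6 concerns conic programs and semialgebraic regularizers, and Section 7 lists some open issues.

Throughout, $n\ge2$. We write $\mathbb B_r(c)$ for a closed Euclidean ball, $\mathbb B_r:=\mathbb B_r(0)$, $\iota_\Theta$ for the indicator function of a set $\Theta$, and $A^*$ for the transpose of $A$. For a pair of objects we put $\Delta x:=x_2-x_1$, $\Delta T:=T(x_2)-T(x_1)$, and so on. Other notation follows [16].

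## 2 Preliminaries from Variational Analysis and Quasiconformal Mappings

Let $f\colon\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}:=(-\infty,\infty]$ be lower semicontinuous (l.s.c.) and finite at $(\bar x,\bar p)$. Denote by $m_\gamma(v,p)$ and $M_\gamma(v,p)$ the minimal value and the set of minimizers of $f(\cdot,p)-\langle v,\cdot\rangle$ over $\mathbb B_\gamma(\bar x)$.

**Definition 2.1 (full stability).** *The point $\bar x$ is* LIPSCHITZIAN FULLY STABLE *for $f$ at $(\bar v,\bar p)$, with modulus pair $(\kappa,\ell)$, if for some $\gamma>0$ the following holds near $(\bar v,\bar p)$: $m_\gamma$ is Lipschitz continuous, $M_\gamma$ is single-valued with $M_\gamma(\bar v,\bar p)=\bar x$, and*
$$\|M_\gamma(v_2,p_2)-M_\gamma(v_1,p_1)\|\le\kappa\|\Delta v\|+\ell\|\Delta p\|.\tag{2.1}$$
*It is* HÖLDERIAN FULLY STABLE *if the conditions on $M_\gamma$ hold with $\|\Delta p\|^{1/2}$ in (2.1). When $p$ is absent, $\bar x$ is called* TILT-STABLE.

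Let $\partial_xf$ be the partial limiting subdifferential. The relation $(z,q)\in\widehat D^*\partial_xf(x,p,v)(w)$ means that $(z,q,-w)$ is a regular normal to $\operatorname{gph}\partial_xf$ at $(x,p,v)$. Limiting normals define $D^*$ in the same way, and $\partial^2\varphi:=D^*\partial\varphi$. Consider the inequality
$$f(y,p)\ge f(x,p)+\langle v,y-x\rangle+\tfrac\mu2\|y-x\|^2\tag{2.2}$$
for all $y$ near $\bar x$ and all $(x,p,v)\in\operatorname{gph}\partial_xf$ near $(\bar x,\bar p,\bar v)$. The setting of [8, 11] is the following.

**(SA)** We have $\bar v\in\partial_xf(\bar x,\bar p)$, inequality (2.2) holds for some $\mu\in\mathbb R$, and $f$ is continuous at $(\bar x,\bar p,\bar v)$ relative to $\operatorname{gph}\partial_xf$. Moreover, $p\mapsto\operatorname{epi}f(\cdot,p)$ has the Aubin property around $(\bar p,(\bar x,f(\bar x,\bar p)))$.

We assume (SA) only where it is mentioned.

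**Theorem 2.2 (known characterizations; [11, Theorems 3.4, 3.7, 4.1 and Remark 3.5]).** *Under* (SA), *Hölderian full stability is equivalent to (2.2) with some $\mu>0$. In that case, near $(\bar x,\bar p,\bar v)$, the relations $v\in\partial_xf(x,p)$ and $x=M_\gamma(v,p)$ are equivalent, and $\langle z,w\rangle\ge0$ for $(z,q)\in\widehat D^*\partial_xf(x,p,v)(w)$. Lipschitzian full stability is equivalent to Hölderian full stability together with*
$$(0,q)\in D^*\partial_xf(\bar x,\bar p,\bar v)(0)\Longrightarrow q=0.\tag{2.3}$$

A continuous mapping $T\in W^{1,n}_{\rm loc}$ from a domain of $\mathbb R^n$ to $\mathbb R^n$ is *quasiregular* if $\|\nabla T\|^n\le C\det\nabla T$ almost everywhere (a.e.) for some $C>0$. It is *quasiconformal* if it is also injective. We use three classical facts; see [15, Chapters I–III] and [17, Sections 32–34].

**(Q1)** A nonconstant quasiregular mapping is open and has discrete fibers (Reshetnyak's theorem).

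**(Q2)** A quasiconformal mapping has an invertible derivative a.e., sends null sets to null sets, and has a quasiconformal inverse. Hence the condition number $\operatorname{cond}\nabla T:=\|\nabla T\|\,\|(\nabla T)^{-1}\|$ has the same finite essential supremum for $T$ and for $T^{-1}$.

**(Q3)** If $T$ is quasiconformal with $\operatorname{cond}\nabla T\le K$ a.e., then $T$ is locally Hölder continuous of order $1/K$. For each $\bar x$, the ratio of the maximum to the minimum of $\|T(x)-T(\bar x)\|$ over $\|x-\bar x\|=t$ stays bounded as $t\downarrow0$.

The *local dilatation* of a quasiconformal mapping $T$ at $\bar x$ is
$$K(T;\bar x):=\lim_{t\downarrow0}\ \operatorname*{ess\,sup}_{\mathbb B_t(\bar x)}\ \operatorname{cond}\nabla T.$$
Given $\delta>0$, a mapping $T$ is *$\delta$-monotone* on a set if $\langle\Delta T,\Delta x\rangle\ge\delta\|\Delta T\|\,\|\Delta x\|$ for all pairs of its points. This property passes to inverses and to sums.

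The next lemma is essentially contained in [6, 7]. We prove it because we need the exact constants.

**Lemma 2.3 ($\delta$-monotone gradients).** *Let $P$ be the Lipschitzian gradient of a convex function on an open ball $W\subset\mathbb R^n$. Let $K\ge1$ and $\delta=2\sqrt K/(K+1)$. These statements are equivalent:*

**(a)** *$P$ is $\delta$-monotone on $W$.*

**(b)** *For a.e. $v\in W$, the matrix $A=\nabla P(v)$ satisfies $\langle Az,z\rangle\ge\delta\|Az\|\,\|z\|$ for all $z$.*

**(c)** *For a.e. $v\in W$, this matrix satisfies $\lambda_{\max}(A)\le K\lambda_{\min}(A)$.*

*When they hold, $P$ is either constant or a quasiconformal homeomorphism onto an open set.*

**Proof.** Wherever it exists, $A$ is symmetric and positive semidefinite. Differentiating (a) gives the inequality in (b) at every such point. Conversely, (b) yields for almost every segment $[v_1,v_2]$ that
$$\langle\Delta P,\Delta v\rangle=\int_0^1\langle\nabla P(v_1+t\Delta v)\Delta v,\Delta v\rangle\,dt\ge\delta\|\Delta v\|\int_0^1\|\nabla P(v_1+t\Delta v)\Delta v\|\,dt\ge\delta\|\Delta v\|\,\|\Delta P\|.\tag{2.4}$$
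Continuity then gives (a).

The equivalence of (b) and (c) is the Kantorovich inequality. Indeed, let $A\ne0$ have extreme eigenvalues $a\le b$ with unit eigenvectors $e_a,e_b$. From $(bI-A)(A-aI)\succeq0$ we get
$$(a+b)\langle Az,z\rangle\ge\|Az\|^2+ab\|z\|^2\ge2\sqrt{ab}\,\|Az\|\,\|z\|.$$
The constant is sharp: take $z=\sqrt b\,e_a+\sqrt a\,e_b$ if $a>0$, and $z=e_a+te_b$ with $t\downarrow0$ if $a=0$.

Finally, (c) gives $\|A\|^n\le K^{n-1}\det A$, so $P$ is quasiregular. Its fibers are convex, being sets of minimizers of convex functions. By (Q1), a nonconstant $P$ is therefore open and injective. $\triangle$

## 3 Lipschitzian Full Stability under Moving Convex Constraints

In this section $\varphi\colon\mathbb R^n\to\overline{\mathbb R}$ is l.s.c., strongly convex, and finite near $\bar x$. Thus $\partial\varphi(\bar x)$ is nonempty and compact, and $P:=(\partial\varphi)^{-1}=\nabla\varphi^*$ is Lipschitz continuous on $\mathbb R^n$. For a closed convex set $\Theta\ni\bar x$ consider
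$$f_\Theta(x,p):=\varphi(x)+\iota_\Theta(x-p),\qquad\bar p=0,\qquad\bar v\in\partial\varphi(\bar x)+N_\Theta(\bar x).\tag{3.1}$$
Since $\varphi$ is Lipschitzian near $\bar x$, condition (SA) holds, with $\mu>0$ in (2.2). By Theorem 2.2, $\bar x$ is Hölderian fully stable in every problem (3.1). By convexity, $M_\gamma(v,p)$ is the global minimizer for $(v,p)$ near $(\bar v,0)$.

We first show that balls detect the angle between $\Delta x$ and the corresponding increment of the subgradient.

**Lemma 3.1 (testing with balls).** *Fix $r,\ell>0$ and $\bar v\in\partial\varphi(\bar x)$. Suppose that, for every ball $\Theta$ of radius $r$ with $\bar x$ on its boundary, $\bar x$ is Lipschitzian fully stable for $f_\Theta$ at $(\bar v,0)$. Then $P$ is $\delta$-monotone near $\bar v$ for some $\delta>0$. If $\ell$ is an admissible second modulus for all these balls, then any $\delta\in(0,1/\ell)$ can be taken.*

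**Proof.** Take any sequence of pairs $v_1,v_2\to\bar v$ with $x_i:=P(v_i)$ and $\Delta x\ne0$; we suppress the sequence index. Pass to a subsequence along which $\nu:=\Delta v/\|\Delta v\|$ converges to some $\bar\nu$, and put $c_2:=x_2+r\nu$.

The vector $v_1-v_2$ is an outer normal to $\mathbb B_r(c_2)$ at $x_2$. Hence $x_2$ minimizes $\varphi-\langle v_1,\cdot\rangle$ over this ball. Since $\langle\Delta x,\nu\rangle\ge0$, the distance from $x_1$ to the ball is
$$s=\|\Delta x+r\nu\|-r\le\langle\Delta x,\nu\rangle+\frac{\|\Delta x\|^2}{2r}.\tag{3.2}$$
Choose $c_1$ with $\|\Delta c\|=s$ and $x_1\in\mathbb B_r(c_1)$. The unconstrained minimizer $x_1$ of $\varphi-\langle v_1,\cdot\rangle$ is also its minimizer over $\mathbb B_r(c_1)$.

Both centers tend to $\bar c:=\bar x+r\bar\nu$. If $\ell'$ is a second modulus for $\Theta=\mathbb B_r(\bar c)$, then eventually $\|\Delta x\|\le\ell's$. By (3.2),
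$$\liminf\frac{\langle\Delta x,\Delta v\rangle}{\|\Delta x\|\,\|\Delta v\|}\ge\frac1{\ell'}.$$
So these quotients cannot tend to zero along any sequence, which proves the first claim. Taking $\ell'=\ell$ proves the second. $\triangle$

**Theorem 3.2 (full stability via quasiconformality of the gradient).** *Let $\varphi$ be l.s.c., strongly convex, and finite near $\bar x$. These statements are equivalent:*

**(i)** *The point $\bar x$ is Lipschitzian fully stable in every problem (3.1).*

**(ii)** *For some $r>0$ and some boundary point $\bar v$ of $\partial\varphi(\bar x)$, this holds for all balls $\Theta$ of radius $r$ with $\bar x$ on the boundary.*

**(iii)** *Near $\bar x$, the function $\varphi$ is $\mathcal C^1$ and $\nabla\varphi$ is $\delta$-monotone for some $\delta>0$.*

**(iv)** *There is $\delta>0$ such that, for all $x$ near $\bar x$ and all $v\in\partial\varphi(x)$,*
$$\langle z,w\rangle\ge\delta\|z\|\,\|w\|\quad\text{whenever }z\in\partial^2\varphi(x,v)(w).\tag{3.3}$$

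**(v)** *Near $\bar x$, the function $\varphi$ is $\mathcal C^1$ and $\nabla\varphi$ is quasiconformal.*

*In this case the infimum of the second moduli $\ell$ common to all problems in* (i), *or to all problems in* (ii), *equals*
$$\frac{K+1}{2\sqrt K},\qquad K:=K(\nabla\varphi;\bar x).\tag{3.4}$$

**Proof.** We first show that each of (iii)–(v) is equivalent to the following property.

$(*)$ For some $\delta\in(0,1]$, the mapping $P$ is $\delta$-monotone on an open ball $W$ centered at a boundary point of $\partial\varphi(\bar x)$.

Assume $(*)$. The ball $W$ meets both $P^{-1}(\bar x)=\partial\varphi(\bar x)$ and its complement, so $P$ is not constant on $W$. By Lemma 2.3, it maps $W$ quasiconformally onto an open neighborhood of $\bar x$. For $x\in P(W)$, the convex set $\partial\varphi(x)$ meets the open set $W$ in exactly one point, so it is a singleton. Thus $\varphi$ is $\mathcal C^1$ on $P(W)$ with $\nabla\varphi=(P|_W)^{-1}$. This gives (iii) with the same $\delta$, and (v) follows from (Q2).

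If $z\in\partial^2\varphi(x,v)(w)$ with $x\in P(W)$, then $-w\in D^*P(v)(-z)$. By [16, Theorem 9.62], $w=A^*z$ for some $A$ in the convex hull of the limits of Jacobians of $P$ at $v$. The symmetric matrices satisfying the inequality of Lemma 2.3(b) form a closed convex cone, which contains all these Jacobians. Hence (iv) holds.

Conversely, (iii) gives $(*)$ by inversion. Under (v), fact (Q2) and Lemma 2.3 give $(*)$ with $\delta=2\sqrt{K'}/(K'+1)$ for any $K'>K$. Under (iv), note that $z\in\partial^2\varphi(P(v),v)(\nabla P(v)z)$ wherever $P$ is differentiable. So Lemma 2.3(b) holds near any point of $\partial\varphi(\bar x)$, and $(*)$ follows.

Clearly (i) implies (ii), and (ii) implies $(*)$ by Lemma 3.1. To prove (iii)$\Rightarrow$(i), let $x_i$ solve (3.1) for $(v,p_i)$ near $(\bar v,0)$. These points are near $\bar x$ by Hölderian full stability, and $v-\nabla\varphi(x_i)\in N_\Theta(x_i-p_i)$. Monotonicity of $N_\Theta$ gives
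$$\delta\|\Delta\nabla\varphi\|\,\|\Delta x\|\le\langle\Delta\nabla\varphi,\Delta x\rangle\le\langle\Delta\nabla\varphi,\Delta p\rangle.$$
Since $\nabla\varphi$ is injective, $\|\Delta x\|\le\|\Delta p\|/\delta$. Lipschitz continuity in $v$ follows from strong convexity. The optimal value $\varphi(x)-\langle v,x\rangle$ is then Lipschitzian as well.

This argument shows that $(K'+1)/(2\sqrt{K'})$ is a common modulus for each $K'>K$. Now let $\ell$ be a common modulus in (ii). By Lemma 3.1, $P$ is $\delta$-monotone near $\bar v$ for every $\delta\in(0,1/\ell)$, and necessarily $\delta\le1$ because $P$ is nonconstant. Lemma 2.3 and (Q2) yield $\delta\le2\sqrt K/(K+1)$. Letting $\delta\uparrow1/\ell$ proves (3.4). $\triangle$

Formula (3.4) turns a stability estimate into a smoothness estimate.

**Corollary 3.3 (smoothness forced by stability).** *If the problems in Theorem 3.2*(ii) *have a common second modulus $\ell$, then $\ell\ge1$, and $\varphi$ is $\mathcal C^{1,\alpha}$ near $\bar x$ for each $0<\alpha<(\ell+\sqrt{\ell^2-1})^{-2}$. For $\ell>1$ this threshold cannot be increased.*

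**Proof.** By (3.4), $\sqrt K\le\ell+\sqrt{\ell^2-1}$, and (Q3) applies. For sharpness take $\varphi=\|\cdot\|^{1+\alpha}+\iota_{\mathbb B_1}$ with $0<\alpha<1$, and $\bar x=0$. The Hessian has condition number $1/\alpha$ for $0<\|x\|<1$. Integrating as in (2.4), we see that $\nabla\varphi$ is $\delta$-monotone with $\delta=2\sqrt\alpha/(1+\alpha)$. Thus $\ell=1/\delta$ is a common modulus, and the threshold for this $\ell$ equals $\alpha$. $\triangle$

**Example 3.4 (loss of Lipschitzian stability).** Let $\psi$ be an even convex $\mathcal C^1$ function on $\mathbb R$ with $\psi'(s)/s\to\infty$ as $s\downarrow0$. Minimize $\varphi(s,t):=\psi(s)+\frac12(s^2+t^2)$ over a unit disk with center near $(1,0)$.

For small $s>0$ put $x:=(s,\sqrt{s\psi'(s)})$ and $\nu:=\nabla\varphi(x)/\|\nabla\varphi(x)\|$. Then $x$ is the minimizer over $\mathbb B_1(x+\nu)$, and $x+\nu\to(1,0)$. Since $\langle x,\nu\rangle\le2s$, estimate (3.2) shows that this disk lies within distance $3s$ of the origin. A shift of the center by at most $3s$ therefore moves the minimizer by at least $\sqrt{s\psi'(s)}$.

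For $\psi(s)=|s|^\beta$ with $1<\beta<2$, no Hölder exponent above $\beta/2$ is valid. If $\psi'(s)=1/\log(1/s)$ for small $s>0$, no exponent above $\frac12$ is valid. Without $\psi$ the problem is a Euclidean projection, which is Lipschitzian fully stable.

## 4 Characterization of Functions Preserving Lipschitzian Full Stability

We now allow arbitrary problems and arbitrary added terms.

**Definition 4.1 (preservation of full stability).** *An l.s.c. function $h\colon\mathbb R^n\to\overline{\mathbb R}$, finite at $\bar x$,* PRESERVES LIPSCHITZIAN FULL STABILITY *at $\bar x$ if there is $\bar w\in\mathbb R^n$ with the following property. For every $d$ and every l.s.c. $f$ on $\mathbb R^n\times\mathbb R^d$, if $\bar x$ is Lipschitzian fully stable for $f$ at $(\bar v,\bar p)$, then it is so for $f+h$ at $(\bar v+\bar w,\bar p)$.*

The vector $\bar w$ compensates for the slope of $h$ at $\bar x$.

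In the next two lemmas, $\bar x=0$ is Lipschitzian fully stable for $f$ at $(0,0)$ with modulus pair $(\kappa,\ell)$, and we write $M:=M_\gamma$ and $m:=m_\gamma$. The first lemma is a standard duality argument; compare [11, Lemma 3.3].

**Lemma 4.2 (growth along the solution mapping).** *There is $\rho_0>0$ such that, for all small $\eta>0$ and all $\|u\|,\|p\|\le\eta$, the point $x=M(u,p)$ lies in $\mathbb B_{\rho_0}$ and*
$$f(y,p)\ge f(x,p)+\langle u,y-x\rangle+\frac1{2\kappa}\|y-x\|^2,\qquad y\in\mathbb B_{\rho_0}.\tag{4.1}$$
*Consequently, for $\|u_1\|,\|u_2\|,\|p\|\le\eta$,*
$$\kappa\langle\Delta u,M(u_2,p)-M(u_1,p)\rangle\ge\|M(u_2,p)-M(u_1,p)\|^2.\tag{4.2}$$

**Proof.** Let Definition 2.1 hold for $\|u\|,\|p\|\le a$. Put $\rho_0:=\min\{\gamma,\kappa a/4\}$ and take $\eta\le\min\{a/2,\rho_0/(\kappa+\ell)\}$. The mapping $M(\cdot,p)$ is a continuous selection of subgradients of the convex function $-m(\cdot,p)$, hence its gradient. For $u':=u+(y-x)/\kappa\in\mathbb B_a$ we obtain
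$$f(y,p)-\langle u',y\rangle\ge m(u',p)\ge m(u,p)-\langle u'-u,x\rangle-\tfrac\kappa2\|u'-u\|^2,$$
which is (4.1). Adding two instances of (4.1) gives (4.2). $\triangle$

**Lemma 4.3 (adding a differentiable term).** *Fix $\eta$ as in Lemma 4.2 and $\rho\in(0,\rho_0]$. There is $\sigma>0$ such that the following holds for every function $h$ that is $\mathcal C^1$ around $\mathbb B_\rho$ and satisfies*
$$\nabla h(0)=0,\qquad\|\nabla h\|\le\eta/2\ \text{ on }\mathbb B_\rho,\qquad h+\tfrac1{8\kappa}\|\cdot\|^2\ \text{ is convex on }\mathbb B_\rho.\tag{4.3}$$
*For $\|v\|,\|p\|\le\sigma$ the equation*
$$x=M(v-\nabla h(x),p)\tag{4.4}$$
*has exactly one solution $M^h(v,p)$ in $\mathbb B_\rho$. It is the unique minimizer of $f(\cdot,p)+h-\langle v,\cdot\rangle$ over $\mathbb B_\rho$. The minimal value is Lipschitzian in $(v,p)$, and $M^h(\cdot,p)$ is Lipschitzian with constant $2\kappa$. For $x_i=M^h(v,p_i)$ and $T:=\nabla h+\kappa^{-1}I$ we have*
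$$\frac3{4\kappa}\|\Delta x\|^2\le\langle\Delta T,\Delta x\rangle\le3\ell\,\|\Delta T\|\,\|\Delta p\|.\tag{4.5}$$

**Proof.** Take $\sigma\le\eta/2$. By Brouwer's theorem there is $x\in\mathbb B_\rho$ that is the projection of $y:=M(v-\nabla h(x),p)$ onto $\mathbb B_\rho$. Then $y=\tau x$ with $\tau\ge1$, so (4.3) gives $\langle\nabla h(x),y\rangle\ge-\|y\|^2/(4\kappa)$. With $y_0:=M(v,p)$, inequality (4.2) yields
$$\|y-y_0\|^2\le-\kappa\langle\nabla h(x),y-y_0\rangle\le\tfrac14\|y\|^2+\kappa\eta\|y_0\|.$$
Hence $\|y\|\le2\|y_0\|+2\sqrt{\kappa\eta\|y_0\|}$, where $\|y_0\|\le(\kappa+\ell)\sigma$. Choose $\sigma$, independently of $h$, so that this bound and $2\ell\sigma$ are at most $\rho/2$. Then $x=y\in\mathbb B_{\rho/2}$ solves (4.4). By (4.1) and (4.3), any solution of (4.4) in $\mathbb B_\rho$ is the unique minimizer in question.

Now let $x_i=M^h(v_i,p_i)$, $u_1:=v_1-\nabla h(x_1)$, $x':=M(u_1,p_2)$, and $e:=x'-x_1$. Then $\|e\|\le\ell\|\Delta p\|$, and (4.2) at $p_2$ reads
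$$\langle\Delta v-\Delta\nabla h,\Delta x-e\rangle\ge\kappa^{-1}\|\Delta x-e\|^2.\tag{4.6}$$
The left inequality in (4.5) holds for any two points of $\mathbb B_\rho$ by (4.3). If $p_1=p_2$, then (4.6) gives $\langle\Delta T,\Delta x\rangle\le\langle\Delta v,\Delta x\rangle$, and so $\|\Delta x\|\le2\kappa\|\Delta v\|$. If $v_1=v_2$, it gives
$$\langle\Delta T,\Delta x\rangle\le\langle\Delta T+\kappa^{-1}\Delta x,e\rangle.$$
Since $\kappa^{-1}\|\Delta x\|\le\frac43\|\Delta T\|$, this proves (4.5).

The minimal value is $\rho$-Lipschitzian in $v$. As for $p$, the point $x'$ lies in $\mathbb B_\rho$, and
$$f(x',p_2)-f(x_1,p_1)=m(u_1,p_2)-m(u_1,p_1)+\langle u_1,e\rangle=O(\|\Delta p\|).$$
Also $h(x')-h(x_1)=O(\|\Delta p\|)$. Using $x'$ as a competitor at $p_2$, and then exchanging the indices, finishes the proof. $\triangle$

Since $T$ is bounded on $\mathbb B_\rho$, estimate (4.5) always gives Hölderian full stability for $f+h$. The main theorem identifies when the Lipschitzian property is guaranteed. It uses the *trust-region family*
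$$f_\varepsilon(x,p):=\tfrac\varepsilon2\|x-\bar x\|^2+\iota_{\mathbb B_{|r|}(c)}(x),\qquad p=(c,r),\quad\bar p=(\bar x,0).$$

**Theorem 4.4 (classification of functions preserving Lipschitzian full stability).** *Let $n\ge2$, and let $h\colon\mathbb R^n\to\overline{\mathbb R}$ be l.s.c. and finite at $\bar x$. These statements are equivalent:*

**(i)** *The function $h$ preserves Lipschitzian full stability at $\bar x$.*

**(ii)** *For all $\varepsilon>0$ and $\bar v\in\mathbb R^n$, the point $\bar x$ is Lipschitzian fully stable for $f_\varepsilon+h$ at $(\bar v,\bar p)$.*

**(iii)** *For each $\varepsilon>0$ there is a neighborhood of $\bar x$ on which $h_\varepsilon:=h+\frac\varepsilon2\|\cdot-\bar x\|^2$ is convex and $\mathcal C^1$ with quasiconformal gradient.*

*If $h$ is finite and convex, they hold if and only if $h$ is $\mathcal C^1$ and $I+\nabla h$ is quasiconformal near $\bar x$.*

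**Proof.** We may take $\bar x=0$.

**(i)$\Rightarrow$(ii).** The minimizer of $f_\varepsilon(\cdot,p)-\langle v,\cdot\rangle$ is the projection of $v/\varepsilon$ onto $\mathbb B_{|r|}(c)$. It is Lipschitzian in $(v,c,r)$ and equals $0$ at $\bar p$. So $0$ is Lipschitzian fully stable for $f_\varepsilon$ at every tilt, and (ii) follows.

**(ii)$\Rightarrow$(iii).** The optimal value at $v=0$ and $p=(c,0)$ is $h_\varepsilon(c)$. Hence $h_\varepsilon$ is Lipschitzian near $0$, say with constant $L>0$. By (ii) and compactness of $\mathbb B_{3L}$, there is a small $R>0$ such that $h_\varepsilon-\langle v,\cdot\rangle$ has a unique minimizer over $\mathbb B_R$ for each $v\in\mathbb B_{3L}$.

Let $\psi$ be the convex hull of $h_\varepsilon+\iota_{\mathbb B_R}$. Then $|\psi-h_\varepsilon(0)|\le LR$ on $\mathbb B_R$, so each $x\in\mathbb B_{R/3}$ admits a subgradient $v\in\partial\psi(x)$ with $\|v\|\le3L$. The functions $\psi-\langle v,\cdot\rangle$ and $h_\varepsilon-\langle v,\cdot\rangle$ have the same minimum over $\mathbb B_R$, and the minimizers of the first form the convex hull of those of the second. Thus $x$ is the unique minimizer of both, and $h_\varepsilon(x)=\psi(x)$. This proves that $h_\varepsilon$ is convex near $0$.

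The same applies to $h_{\varepsilon/2}$, so $\varphi:=h_\varepsilon+\iota_{\mathbb B_\rho}$ is strongly convex for small $\rho$. Apply (ii) at a boundary point $\bar v$ of $\partial\varphi(0)$. For a fixed small $r>0$, the minimizer of $\varphi-\langle v,\cdot\rangle$ over $\mathbb B_r(c)$ and the minimal value are Lipschitzian for $v$ near $\bar v$ and $\|c\|\le2r$. So $\varphi$ satisfies Theorem 3.2(ii), which gives (iii).

**(iii)$\Rightarrow$(i).** Put $\bar w:=\nabla h(0)$ and let $f$ be as in Definition 4.1. After subtracting linear terms and translating $p$, we may assume $\bar w=\bar v=0$ and $\bar p=0$. By (iii), the function $h_{1/(4\kappa)}$ is convex near $0$, so $h_{1/\kappa}$ is strongly convex there. By Theorem 3.2, $T=\nabla h_{1/\kappa}$ is $\delta$-monotone near $0$ for some $\delta>0$. Choose $\rho$ so that this and (4.3) hold on $\mathbb B_\rho$. Then (4.5) gives
$$\|\Delta x\|\le\frac{3\ell}\delta\|\Delta p\|.$$
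Lemma 4.3 supplies the remaining requirements of Definition 2.1.

Finally, let $h$ be convex and $\mathcal C^1$ near $0$, and put $a:=\Delta\nabla h$, $b:=\Delta x$, $\theta:=\min\{\varepsilon,1/\varepsilon\}$. Since $\langle a,b\rangle\ge0$, we have
$$\langle a+\varepsilon b,b\rangle\ge\theta\langle a+b,b\rangle,\qquad\theta\|a+\varepsilon b\|\le\|a+b\|.$$
If $\nabla h_1$ is $\delta$-monotone, then $\nabla h_\varepsilon$ is therefore $\theta^2\delta$-monotone. By Theorem 3.2, it suffices to check (iii) for $\varepsilon=1$. $\triangle$

The functions $f_\varepsilon$ are strongly convex in $x$ and satisfy (SA). Hence restricting Definition 4.1 to the setting of [11], or to strongly convex problems, does not enlarge the class.

## 5 Second-Order Characterization of Stability under Arbitrary Convex Regularization

Here we fix $f$ and let $h$ run over all convex $\mathcal C^1$ functions. At points of differentiability of the solution mapping $M$ we write $A:=\nabla_vM$ and $B:=\nabla_pM$. The matrix $A$ is symmetric with $0\preceq A\preceq\kappa I$, and $\|B\|\le\ell$.

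**Theorem 5.1 (problems that tolerate every convex $\mathcal C^1$ term).** *Let $\bar x$ be Lipschitzian fully stable for $f$ at $(\bar v,\bar p)$. These statements are equivalent:*

**(i)** *For each convex $\mathcal C^1$ function $h\colon\mathbb R^n\to\mathbb R$, the point $\bar x$ is Lipschitzian fully stable for $f+h$ at $(\bar v+\nabla h(\bar x),\bar p)$.*

**(ii)** *The same holds with a modulus pair independent of $h$.*

**(iii)** *There is $L>0$ such that, a.e. in some neighborhood of $(\bar v,\bar p)$,*
$$\|B^*z\|\,\|Az\|\le L\langle Az,z\rangle\quad\text{for all }z\in\mathbb R^n.\tag{5.1}$$

*Under* (SA) *they are also equivalent to:*

**(iv)** *There is $L>0$ such that, for all $(x,p,v)\in\operatorname{gph}\partial_xf$ near $(\bar x,\bar p,\bar v)$,*
$$\|q\|\,\|w\|\le L\langle z,w\rangle\quad\text{whenever }(z,q)\in\widehat D^*\partial_xf(x,p,v)(w).\tag{5.2}$$

**Proof.** Normalize $\bar x=\bar v=0$, $\bar p=0$, and $\nabla h(0)=0$. We use three elementary observations. First, $I+AH$ is invertible whenever $A,H\succeq0$. Second, for $w\ne0$ the vectors $Hw$ with $H\succ0$ fill the half-space $\{y\mid\langle y,w\rangle>0\}$. Hence
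$$\inf_{H\succ0}\|z+Hw\|=\frac{\langle z,w\rangle}{\|w\|}\quad\text{if }\langle z,w\rangle\ge0.\tag{5.3}$$
Third, for $a\in\mathbb R^n$, $H\succ0$, and $\tau>0$, let $b_{a,H,\tau}$ be the function
$$y\mapsto\tau\sqrt{\tau^2+\langle H(y-a),y-a\rangle}$$
minus its first-order Taylor polynomial at $0$. It is smooth and convex, with Hessian $H$ at $a$. As $\tau\downarrow0$, its gradient tends to zero uniformly on $\mathbb R^n$, and its Hessian does so outside any neighborhood of $a$.

**(iii)$\Rightarrow$(ii).** Shrink $\eta$ so that (5.1) holds for a.e. $(u,p)$ with $\|u\|,\|p\|\le\eta$, and put $L':=\max\{L,\ell\}$. Suppose first that $h$ is convex, $\mathcal C^2$, and satisfies (4.3). Then $T$ is Lipschitzian on $\mathbb B_\rho$, so $M^h$ is Lipschitzian by Lemma 4.3.

The mapping $(v,p)\mapsto(v-\nabla h(M^h(v,p)),p)$ has the Lipschitzian left inverse $(u,p)\mapsto(u+\nabla h(M(u,p)),p)$. Thus its preimages of null sets are null. We may therefore differentiate (4.4) at a.e. $(v,p)$ and obtain
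$$\nabla_pM^h=(I+AH)^{-1}B,\qquad H:=\nabla^2h(M^h(v,p)),$$
where $A$ and $B$ satisfy (5.1).

Given $y\in\mathbb R^n$, put $z:=(I+HA)^{-1}y$, so that $(\nabla_pM^h)^*y=B^*z$. If $Az=0$, then $z=y$ and $\|B^*z\|\le\ell\|y\|$. Otherwise $\langle z,Az\rangle\le\langle y,Az\rangle$, and (5.1) gives $\|B^*z\|\le L\|y\|$. Consequently
$$\|M^h(v,p_2)-M^h(v,p_1)\|\le L'\|\Delta p\|\quad\text{for }\|v\|,\|p_1\|,\|p_2\|\le\sigma.\tag{5.4}$$

For a general convex $\mathcal C^1$ function $h$, choose $\rho$ with $\|\nabla h\|\le\eta/4$ on $\mathbb B_\rho$. Mollifying and subtracting linear terms gives smooth convex functions $h_j$ that satisfy (4.3), with $\nabla h_j\to\nabla h$ uniformly on $\mathbb B_\rho$. The number $\sigma$ does not depend on $j$. By compactness and uniqueness in (4.4), $M^{h_j}\to M^h$ pointwise. So (5.4) persists, and (ii) holds with the pair $(2\kappa,L')$.

**(ii)$\Rightarrow$(i)** is obvious.

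**(i)$\Rightarrow$(iii).** Suppose that (iii) fails. We construct one function $h$ that violates (i). The derivative of $M$ vanishes a.e. on the level set $\{M=0\}$, so (5.1) holds a.e. there. We can thus find points of differentiability $(u_k,p_k)\to0$ and vectors $z_k$ such that $x_k:=M(u_k,p_k)$ and $w_k:=A_kz_k$ satisfy
$$0<\|x_{k+1}\|<\tfrac14\|x_k\|,\qquad\|B_k^*z_k\|\,\|w_k\|>k(1+\kappa)\langle z_k,w_k\rangle.$$
The balls $D_k:=\mathbb B_{\|x_k\|/2}(x_k)$ are pairwise disjoint. We choose inductively $b_k=b_{x_k,H_k,\tau_k}$ and numbers $\theta_k>0$ with
$$\|\nabla b_k\|\le2^{-k-1}\eta\ \text{ on }\mathbb R^n,\qquad\|\nabla^2b_k\|\le2^{-k}\min\{1,\theta_1,\dots,\theta_{k-1}\}\ \text{ outside }D_k.\tag{5.5}$$

At step $k$, the matrix $R_k:=\sum_{j<k}\nabla^2b_j(x_k)$ satisfies $0\preceq R_k\preceq I$. Since $\|w_k\|^2\le\kappa\langle z_k,w_k\rangle$, we have
$$0\le\langle z_k+R_kw_k,w_k\rangle\le(1+\kappa)\langle z_k,w_k\rangle.$$
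By (5.3) there is $H_k\succ0$ such that $S_k:=R_k+H_k$ satisfies $k\|(I+S_kA_k)z_k\|<\|B_k^*z_k\|$. Hence
$$\|(I+A_kS)^{-1}B_k\|>k\tag{5.6}$$
for $S=S_k$. Choose $\theta_k$ so that (5.6) holds for all $S\succeq0$ with $\|S-S_k\|\le\theta_k$. Then choose $\tau_k$ so small that (5.5) holds.

The function $h:=\sum_kb_k$ is convex and $\mathcal C^1$. It is $\mathcal C^2$ off the origin and satisfies (4.3) with $\rho=\rho_0$. By (5.5), inequality (5.6) holds for $S=\nabla^2h(x_k)$.

Under (i), the mapping $M^h$ is Lipschitzian near $(0,0)$. Indeed, both $M^h$ and the solution mapping provided by (i) tend to $0$, so they coincide near $(0,0)$. We have $v_k:=u_k+\nabla h(x_k)\to0$ and $M^h(v_k,p_k)=x_k$ for large $k$. By (4.4), the difference quotients of $M^h(v_k,\cdot)$ at $p_k$ in a direction $\pi$, which are bounded, can accumulate only at
$$(I+A_k\nabla^2h(x_k))^{-1}B_k\pi.$$
These matrices are therefore bounded in $k$, contrary to (5.6).

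Now assume (SA). By Theorem 2.2, $\operatorname{gph}\partial_xf$ locally consists of the points $(M(u,p),p,u)$.

**(iv)$\Rightarrow$(iii).** At a point of differentiability of $M$ we have $(z,-B^*z)\in\widehat D^*\partial_xf(M(u,p),p,u)(Az)$ for all $z$. So (5.2) gives (5.1).

**(iii)$\Rightarrow$(iv).** Take $\sigma$ corresponding to $\rho=\rho_0$. Let $(z,q)\in\widehat D^*\partial_xf(x,p,u)(w)$, where $w\ne0$ and $(x,p,u)$ is near the origin with $\|u\|,\|p\|<\sigma$. Fix $H\succ0$ and put $h:=b_{x,H,\tau}$ and $v:=u+\nabla h(x)$. For small $\tau$, condition (4.3) holds, $\|v\|<\sigma$, and $M^h(v,p)=x$.

For small $t>0$ let $x_t:=M^h(v,p+tq)$ and $u_t:=v-\nabla h(x_t)$. Then $(x_t,p+tq,u_t)\in\operatorname{gph}\partial_xf$. By (5.4), $\|x_t-x\|\le L't\|q\|$, and so $u_t-u=-H(x_t-x)+o(t)$. The definition of a regular normal gives
$$\langle z+Hw,x_t-x\rangle+t\|q\|^2\le o(t).$$
Thus $\|q\|\le L'\|z+Hw\|$. Since $\langle z,w\rangle\ge0$ by Theorem 2.2, formula (5.3) yields (5.2). $\triangle$

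When the parameter is a translation, quasiconformality appears again.

**Corollary 5.2 (translated problems).** *Let $\bar x$ be tilt-stable at $\bar v$ for an l.s.c. function $\varphi$, with solution mapping $P$. Then $f(x,p):=\varphi(x-p)$ satisfies Theorem 5.1*(i) *at $\bar p=0$ if and only if $P$ is constant or quasiconformal near $\bar v$. If $\bar x$ is a boundary point of $\operatorname{dom}\varphi$, only the constant case can occur.*

**Proof.** After decreasing $\gamma$, the solution mapping of $f$ is $P(v)+p$, and its optimal value is that of $\varphi$ minus $\langle v,p\rangle$. Hence $\bar x$ is Lipschitzian fully stable for $f$, and $B=I$. Condition (5.1) becomes Lemma 2.3(b), which gives the equivalence. A quasiconformal $P$ is open and takes values in $\operatorname{dom}\varphi$, which gives the last claim. $\triangle$

## 6 Applications to Conic Programming and Semialgebraic Regularizers

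Consider the model of [11, Section 5],
$$f(x,p)=\varphi_0(x,p)+\iota_\Theta(g(x,p)),\tag{6.1}$$
where $\varphi_0$ and $g$ are $\mathcal C^2$ and $\Theta$ is a closed convex subset of a Euclidean space $Y$. We call (6.1) *nondegenerate* at $(\bar x,\bar p)$ if $\Theta$ admits a pointed $\mathcal C^2$-reduction at $\bar y:=g(\bar x,\bar p)\in\Theta$ in the sense of [3], and
$$\nabla_xg(\bar x,\bar p)\mathbb R^n+\operatorname{lin}T_\Theta(\bar y)=Y.$$
These are conditions (A1) and (A2) of [11]. Polyhedra and the second-order and semidefinite cones admit such reductions.

Nondegeneracy implies (SA) at every $\bar v\in\partial_xf(\bar x,\bar p)$ by [8, Proposition 2.2], and it implies (2.3) by [11, Lemma 5.5]. So the two kinds of full stability agree for (6.1). The next theorem identifies the finite convex terms that can be added to the cost without losing this conclusion.

**Theorem 6.1 (nondegenerate programs with regularized costs).** *For a finite convex function $h$ on $\mathbb R^n$, $n\ge2$, these statements are equivalent:*

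**(i)** *For every program (6.1) nondegenerate at $(\bar x,\bar p)$ and every $\bar v$, Hölderian full stability of $\bar x$ for $f+h$ at $(\bar v,\bar p)$ implies Lipschitzian full stability.*

**(ii)** *Near $\bar x$, the function $h$ is $\mathcal C^1$ and $I+\nabla h$ is quasiconformal.*

*The equivalence remains true if* (i) *is restricted to semidefinite programs of any fixed matrix size.*

**Proof.** Assume (i). For any $c$ with $\|c-\bar x\|=1$, take
$$\varphi_0(x,p)=\tfrac12\|x-\bar x\|^2,\qquad g(x,p)=\operatorname{diag}(1-\|x-c-p\|^2,1,\dots,1),\qquad\Theta=S^m_+.$$
This program is nondegenerate at $(\bar x,0)$. The function $f+h$ has the form (3.1), with $\varphi=h+\frac12\|\cdot-\bar x\|^2$ and a unit ball as the constraint set. So $\bar x$ is Hölderian, and by (i) Lipschitzian, fully stable at each $\bar v\in\partial h(\bar x)$. Theorem 3.2 gives (ii).

Assume (ii), and let $\bar x$ be Hölderian fully stable for $f+h$ at $(\bar v,\bar p)$. Then $\bar u:=\bar v-\nabla h(\bar x)\in\partial_xf(\bar x,\bar p)$. Put $f^s:=f+\frac s2\|\cdot-\bar x\|^2$. For large $s$, the Hessian of the Lagrangian of the program $f^s-\langle\bar u,\cdot\rangle$ is positive definite at the stationary point $\bar x$. Under nondegeneracy this implies Lipschitzian full stability for $f^s$ at $(\bar u,\bar p)$ by [11, Corollary 5.7]. Theorem 4.4 gives the same for $f^s+h$ at $(\bar v,\bar p)$.

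Adding a convex function that is $\mathcal C^1$ near $\bar x$ preserves (SA). By Theorem 2.2, $f^s+h$ therefore satisfies (2.3). The quadratic term changes the coderivative at $w$ by $(sw,0)$, so $f+h$ satisfies (2.3) too. Theorem 2.2 now gives (i). $\triangle$

For semialgebraic functions the criterion takes an explicit form.

**Theorem 6.2 (semialgebraic regularizers).** *A finite convex semialgebraic function $h$ on $\mathbb R^n$, $n\ge2$, preserves Lipschitzian full stability at $\bar x$ if and only if it is $\mathcal C^1$ near $\bar x$ and there are $\beta\in(1,2]$ and $c,C>0$ such that*
$$c\,\|x-\bar x\|^{\beta-2}I\preceq I+\nabla^2h(x)\preceq C\,\|x-\bar x\|^{\beta-2}I\quad\text{for a.e. }x\text{ near }\bar x.\tag{6.2}$$

**Proof.** Take $\bar x=0$ and $\nabla h(0)=0$, and put $T:=I+\nabla h$.

Suppose that (6.2) holds. Then $\operatorname{cond}\nabla T\le C/c$ a.e. Being continuous and semialgebraic, $T$ is absolutely continuous on segments. The integration (2.4) shows that it is $\delta$-monotone near $0$, and Theorems 3.2 and 4.4 apply.

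Conversely, let $T$ be quasiconformal near $0$. We use curve selection and Puiseux expansions of semialgebraic functions; see [2]. There is a dense open semialgebraic subset $\Omega$ of a small punctured ball on which $T$ is $\mathcal C^1$ and $\operatorname{cond}\nabla T$ is bounded by some $K$. Its complement in the ball is null.

The semialgebraic function $t\mapsto\max_{\|x\|=t}\|T(x)\|$ tends to zero and is at least $t$. So it has exact order $t^a$ for some rational $a\in(0,1]$. By (Q3), $\|T(x)\|/\|x\|^a$ lies between two positive constants near $0$.

We claim that $Q(x):=\|\nabla T(x)\|\,\|x\|^{1-a}$ also lies between two positive constants on $\Omega$ near $0$. Otherwise there is a semialgebraic arc $x(t)\in\Omega$ with $\|x(t)\|=t$ along which $Q$ tends to $0$ or $\infty$. Its Puiseux expansion gives $\|x'(t)\|\to1$. The expansion of $T(x(t))$ has leading exponent $a$, so its derivative has exact order $t^{a-1}$. But
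$$K^{-1}\|\nabla T(x(t))\|\,\|x'(t)\|\le\Big\|\frac d{dt}T(x(t))\Big\|\le\|\nabla T(x(t))\|\,\|x'(t)\|,$$
which contradicts the choice of the arc. The claim and the bound $K$ give (6.2) with $\beta=a+1$. $\triangle$

**Example 6.3 (power regularizers).** Fix $1<\beta<2$.

**(a)** The gradient of $\|x-a\|^\beta$ is $\delta$-monotone with $\delta=2\sqrt{\beta-1}/\beta$, as in Corollary 3.3. Superpositions, a device used in [6, 7], retain this property. For a dense sequence $\{a_j\}$ in $\mathbb R^n$, the function
$$h(x)=\sum_j2^{-j}(1+\|a_j\|)^{-2}\|x-a_j\|^\beta$$
therefore preserves Lipschitzian full stability at every point. Each summand has a monotone gradient, so $\langle\nabla h(x)-\nabla h(a_j),x-a_j\rangle\ge c_j\|x-a_j\|^\beta$ with $c_j>0$. Hence $\nabla h$ is Lipschitzian on no open set, and Theorem 6.2 fails without semialgebraicity.

**(b)** For $h(x)=\sum_i|x_i|^\beta$, the condition number of $I+\nabla^2h$ is essentially unbounded near any point with a zero coordinate. This function does not preserve Lipschitzian full stability at such points, although it is $\mathcal C^{1,\beta-1}$.

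**(c)** The gradients of $\|x\|^\beta$ and $\sum_i|x_i|^\beta$ both have $\mathcal C^1$ inverses with zero derivative at the origin. For both functions, $\partial^2h(0,0)(w)$ is thus $\mathbb R^n$ when $w=0$ and empty otherwise. Consequently (3.3) cannot be replaced by any condition on the second-order subdifferential at the reference point alone. This contrasts with the pointwise criterion for a single problem in [11, Theorem 4.4].

## 7 Concluding Remarks

In dimension at least two, the finite convex functions that preserve Lipschitzian full stability at a point are those for which $I+\nabla h$ exists and is quasiconformal nearby. For strongly convex costs under translated convex constraints, the dilatation of the gradient determines the exact worst-case modulus. In the other direction, condition (5.1) identifies the Lipschitzian fully stable problems that tolerate every convex $\mathcal C^1$ regularizer.

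These results concern whole classes of problems or of regularizers. A particular sum $f+h$ may be Lipschitzian fully stable even though $h$ fails the criterion of Theorem 4.4. We have not extended Theorem 5.1 to nonsmooth regularizers, for which subgradients of $f$ far from $\bar v$ come into play. Nor have we classified the functions that guarantee a prescribed Hölder exponent between $\frac12$ and $1$. Finally, the angle condition makes sense in Hilbert spaces [6], but our proofs use compactness and Reshetnyak's theorem, so an infinite-dimensional classification would need other arguments.
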